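\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\Z}{\mathbb{Z}}

\title{Products of Two Memoryless Mazes\\ Can Need Many Bits to Patrol in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amir, Rabinovich and Bruckstein showed that one bit of memory suffices to patrol any Cartesian product of paths, and proposed extending this to products of other subgraphs of $\Z^d$. We show that the memory needed for a product is not bounded by any function of the memory needed for its factors. For every $s$ and $V$ we construct two induced cycles, one in $\Z^9$ and one in dimension $O(s)$. Each can be patrolled with $0$ bits and sensing range $1$, yet every deterministic agent with $s$ states and sensing range $V$ misses a vertex of their product. This holds even if the agent is designed for that product and chooses where to start. Hence some products of two memoryless mazes in dimension $d$ require $\log_2 d-O(1)$ bits. In the other direction, one bit patrols the product of any number of memoryless mazes, provided that all but one are planar and the sensing range is increased by one. Whether bounded memory suffices for factors of a fixed dimension $d\ge3$ remains open.
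\end{abstract}

\section{Introduction}

An agent patrols a graph if it keeps returning to every vertex. The memory this takes depends sharply on the graph. No finite automaton can explore all planar mazes \cite{budach}. Yet Amir, Rabinovich and Bruckstein \cite{arb} showed that an agent with a compass, sensing range $1$ and a single bit of memory patrols every grid $[n_1]\times\dots\times[n_d]$, whatever the dimension. A grid is a Cartesian product of paths, and one long path already needs one bit. For paths, then, taking products is free. It is suggested in \cite{arb} that the same approach should save memory on products of other subgraphs of $\Z^d$. We ask how far that suggestion can be taken.

More concretely, call a maze \emph{memoryless} if it can be patrolled with $0$ bits. Such a maze has a cyclic tour through all its vertices, and the agent can read the next step of the tour from its surroundings. These are the easiest possible factors. How many bits are needed to patrol a product of memoryless mazes?

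One might expect a constant, since the agent could act as an odometer and advance one step in the second factor after each lap of the first. But it may have no way of telling that a lap has ended. Theorem~\ref{thm:lower} shows that no other strategy avoids this difficulty. For every $s$ and $V$, there are two mazes that are memoryless with sensing range $1$, and whose product defeats all deterministic agents with $s$ states and sensing range $V$. The product has dimension $O(s)$. The surprise in \cite{arb} was that an agent on a grid does not need the $\log_2(2d)$ bits it takes to name a direction. On a product of two memoryless mazes it can need all but a constant number of them.

Theorem~\ref{thm:upper} shows that the suggestion does succeed in the plane. One bit, with one extra unit of sensing range, patrols the product of any number of memoryless mazes if all but one are planar. A simple closed plane curve turns around exactly once, and this fact can stand in for a lap counter.

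Our hard product is a torus. On a large torus with no visible features a finite automaton fails for a simple reason: the symmetry group is far from cyclic, so one orbit cannot cover it. A closed curve in $\Z^d$, however, has no translational symmetry. We must therefore build curves that only \emph{appear} symmetric. The usual device is to vary the lengths of long corridors, but in a product the agent can use a corridor of one factor as a counter and measure the other factor exactly. We get around this by showing that, on suitable curves, the agent can keep track of only $O(s)$ linear functions of its position over long distances. The asymmetry is then hidden in their common kernel. This is where the high dimension is used.

\subsection*{Related Work}

Budach \cite{budach} constructed a planar trap for every finite automaton. Antelmann, Budach and Rollik \cite{abr} constructed traps for all automata of a given size at once, and Blum and Sakoda \cite{bs} trapped finite teams in three dimensions. Fraigniaud et al.\ \cite{fippp} proved memory lower bounds for graphs without a compass. These constructions are not products of easy graphs. Blum and Kozen \cite{bk} showed that one counter suffices to search every planar maze, so planar traps do not survive the kind of help that a second factor can give. We know of no earlier lower bound for products of memoryless mazes beyond the result of \cite{arb} that $0$ bits may not suffice.

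We borrow several ideas. Treating the coordinates of a walking automaton as counters is standard; see \cite{lmn}. Lemma~\ref{lem:corridor} is a form of the $n\to n+n!$ argument of Stearns, Hartmanis and Lewis \cite{shl}. \v{D}uri\v{s} and Galil \cite{dg} fooled two-way one-counter automata with subwords that have the same effect on a large counter, and this is the closest precedent for our blocks. They need to preserve one computation, whereas we must preserve all runs of all small automata, on a word that spells a self-avoiding closed curve. Our final count uses an abelian group of small exponent, as in Cook and Rackoff \cite{cr}. The upper bound combines turning numbers, also used in \cite{bk}, with the familiar criterion for a triangular map to be a single cycle (see \cite{ks} for the binary case).

\section{Problem Statement}

We use the model of \cite{arb}. A \emph{maze} is a finite set $G\subset\Z^d$ with at least two vertices that is connected when vertices at Manhattan distance $1$ are joined. It is \emph{planar} if $d=2$. An agent at $p\in G$ with sensing range $V\ge1$ has the \emph{view}
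\[
\mathbb{S}_G(V,p)=\{\,p'-p \mid p'\in G,\ \|p'-p\|_1\le V\,\}.
\]
An \emph{algorithm with $s$ states} maps a view and a state to a step along an edge and a new state. All algorithms are deterministic, and $b$ bits of memory means $2^b$ states. In the lower bound we also allow the agent to stand still, which only helps it.

\begin{definition}
An algorithm \textbf{patrols} $G$ if it visits every vertex from every initial vertex and state. It \textbf{explores} $G$ if it does so from at least one initial vertex and state. A maze is \textbf{memoryless with range $V$} if an algorithm with one state and sensing range $V$ patrols it.
\end{definition}

The algorithm may depend on the maze. For $G\subset\Z^d$ and $H\subset\Z^{d'}$, the set $G\times H\subset\Z^{d+d'}$ is a maze whose graph is the Cartesian product. Each step moves in one factor. The view at $(p,p')$ determines, and is determined by, the pair $\mathbb{S}_G(V,p)$, $\mathbb{S}_H(V,p')$. We write $\Z_N$ for the integers modulo $N$.

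\section{Patrolling Products of Two Memoryless Mazes}

Our main result is the following.

\begin{theorem}\label{thm:lower}
For all $s,V\ge1$ there are two mazes, one in $\Z^{648s+30}$ and one in $\Z^9$, such that:
\begin{enumerate}
\item each is an induced cycle and is memoryless with range $1$;
\item no algorithm with $s$ states and sensing range $V$ explores their product.
\end{enumerate}
In particular, for every $V$ and every sufficiently large $d$, some product of two such mazes in $\Z^d$ requires $\log_2d-O(1)$ bits at sensing range $V$. The implied constant is absolute.
\end{theorem}

The mazes come from two polygons $G$ and $H$. The sides of $H$ are so long that the agent cannot tell their lengths apart, and they serve it only as a counter. The polygon $G$ is made of blocks that can be told apart only while this counter is near zero. While the counter is large, it either runs steadily to the end of a side, or it tracks a linear function of the position in $G$. The first behavior reveals nothing about distant parts of $G$. The second reveals nothing about motion in the kernel of the function.

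\subsubsection*{From Mazes to Two-Head Automata}

A \emph{polygon} is a cyclic sequence $(p_i)$ of at least four distinct lattice points in which consecutive points differ by a unit vector, called a \emph{step}. Its \emph{sides} are its maximal straight pieces, and they meet at \emph{corners}. It is \emph{$L$-coarse} if all corners lie in $L\Z^d$. The \emph{window of radius $R$} at $p_i$ lists the $R$ steps before $p_i$ and the $R$ steps after it.

\begin{definition}
A \textbf{two-head automaton} of radius $R$ has finitely many states, and one head on each of two polygons. Given its state and the windows at both heads, it chooses a new state and moves at most one head by one position, forward or backward.
\end{definition}

For a polygon $C=(p_i)$ in $\Z^d$, let $C^\triangle\subset\Z^{3d}$ consist of the points
\[
z_{3i}=(p_i,p_i,p_i),\qquad z_{3i+1}=(p_{i+1},p_i,p_i),\qquad z_{3i+2}=(p_{i+1},p_{i+1},p_i).
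\]

\begin{lemma}\label{lem:triple}
Let $C$ be $L$-coarse with $L>V+1$. Then $C^\triangle$ is an induced cycle and is memoryless with range $1$. Its range-$V$ view at $z_{3i+r}$, for $r\in\{0,1,2\}$, is determined by $r$ and the window of radius $V+1$ at $p_i$.
\end{lemma}

\begin{proof}
An arc of $C$ with at most $L$ steps turns at most once, so its length is the Manhattan distance between its ends. Disjoint sides are at distance at least $L$. Hence two points at distance less than $L$ lie on equal or consecutive sides, and are joined by an arc whose length is their distance.

Suppose $z_{3j+r'}$ is within distance $V$ of $z_{3i+r}$. Comparing third components, we may take $|j-i|\le V$. This proves the claim about views.

If $\|z_n-z_{n'}\|_1\le1$, the same argument shows that the indices of corresponding components differ by at most $2$. The three component indices of $z_n$ are nondecreasing in $n$ and add up to $n$. Thus $\|z_n-z_{n'}\|_1=|n-n'|$, and $C^\triangle$ is an induced cycle.

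The steps of $C^\triangle$ use the three copies of $\Z^d$ in cyclic order. So at each vertex the two edges lie in different copies, and the agent patrols by taking the edge whose copy cyclically follows that of the other.
\end{proof}

\begin{proposition}\label{prop:core}
For all $s\ge3$ and $R\ge1$ there are polygons $G$ in $\Z^{24s+10}$ and $H$ in $\Z^3$, each coarse at some scale greater than $R$, such that no run of a two-head automaton with $s$ states and radius $R$ visits every pair in $G\times H$.
\end{proposition}

This implies Theorem~\ref{thm:lower}. Apply it with $9s$ states and $R=V+1$, and take the mazes $G^\triangle$ and $H^\triangle$. By Lemma~\ref{lem:triple}, an $s$-state algorithm on their product is simulated by a two-head automaton that also stores the two values of $r$. If the algorithm visited every vertex, the automaton would visit every pair.

We now fix $s$ and $R$ and prove the proposition. Head~1 is on $G$ and head~2 is on $H$. The following pumping lemma will be used twice.

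\begin{lemma}\label{lem:corridor}
A token on $\Z$ has a state from a possibly infinite set. The state determines the next state, a move in $\{-1,0,1\}$, and an integer gain. Suppose that from any state the token passes through at most $\kappa$ distinct states. Start it in a given state next to a given end of $[0,n]$, that is, at $1$ or at $n-1$, and stop it when it reaches $0$ or $n$.

Let $n>\kappa+1$ vary within one residue class modulo $\kappa!$. Then whether the token stops, at which end, and in which state, do not depend on $n$. If it stops, its total gain changes by a fixed integer whenever $n$ increases by $\kappa!$.
\end{lemma}

\begin{proof}
By symmetry, start at $1$, and consider the trajectory without stopping. Its states are eventually periodic, with preperiod plus period at most $\kappa$. Let $\delta$ be the displacement per period. During the first $\kappa$ moves the token stays below $n$.

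If $\delta\le0$, it stays below $n$ forever, so $n$ is irrelevant. The value of $n$ is also irrelevant if the token hits $0$ within $\kappa$ moves. Otherwise it never hits $0$, and it first reaches $n+\delta$ exactly one period after it first reaches $n$. Since $\delta$ divides $\kappa!$, the lemma follows.
\end{proof}

\subsubsection*{Building $G$}

We build $G$ in three layers, called links, blocks and laps. Let $L\ge2R+s+2$ be a multiple of $s!$. Put $D=6s+1$, $m=2D+1$ and $M=2m+2$. The polygon will lie in $\Z^{m+1}\times\Z^{m+1}\times\Z^2=\Z^{24s+10}$, whose unit vectors we denote by $e_1,\dots,e_M,f_1,f_2$.

\paragraph{Links.}
Let $(y_t)$ be a cyclic sequence of distinct points of $\Z^{m+1}$, and let $K$ be an integer greater than every $\|y_{t+1}-y_t\|_\infty$. \emph{Station $t$} is the point $(y_t,y_t,0)$. \emph{Link $t$} is a path from station $t$ to station $t+1$, and $\Delta=y_{t+1}-y_t$ is its \emph{increment}. Writing $(\Delta,\Delta)=(\delta_1,\dots,\delta_M)$, its sides are, in order,
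\[
f_1,\ (K+\delta_1)e_1,\ f_1,\ -Ke_1,\ \dots,\ f_1,\ (K+\delta_M)e_M,\ f_1,\ -Ke_M,\ f_2,\ -2Mf_1,\ -f_2 .
\]
The links form a polygon. Indeed, in each link the last two coordinates go once around a rectangle, pausing at a different point for each side in a direction $\pm e_i$. These coordinates therefore identify the stage within a link. At each stage, either the second copy of $\Z^{m+1}$ still holds $y_t$ or the first already holds $y_{t+1}$, and this identifies $t$.

We scale the polygon by $L$, so that it is $L$-coarse, and keep the names for its stations and links.

While head~2 is farther than $R$ from all corners, its window shows only the direction $a$ of its side, one of six. The \emph{$a$-walk} is the process obtained by holding that window fixed forever. Its configuration consists of the state and the position of head~1. Its \emph{gain} is the number of forward moves of head~2 minus the number of backward moves.

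\begin{lemma}\label{lem:link}
Fix an automaton. Start its $a$-walk at station $t$ in state $q$, and run it until head~1 next stands on a station. Whether this happens, the change in the station index, and the state on arrival depend only on $a$ and $q$. If it happens, the gain is
\[
g_{a,q}+\ell_{a,q}(\Delta),
\]
where $\Delta$ is the increment of the link used. The integer $g_{a,q}$ does not depend on the sequence $(y_t)$. The integer linear form $\ell_{a,q}$ depends on neither $(y_t)$ nor $K$.
\end{lemma}

The link used is $t-1$ if the first move takes head~1 backward, and $t$ otherwise. If the walk never reaches a station again, we set $\ell_{a,q}=0$.

\begin{proof}
All links have the same sequence of side directions. Windows near corresponding corners therefore agree, and the window is constant on the part of a side farther than $R$ from its ends. Apply Lemma~\ref{lem:corridor} with $\kappa=s$ to each passage into such a part. Side lengths are positive multiples of $L$, so the sequence of passages and their outcomes do not depend on the lengths. The gain of each passage is an integer affine function of the side length divided by $L$. Adding these gains proves the lemma.
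\end{proof}

\paragraph{Blocks.}
In our dimensions there are finitely many automata with $s$ states and radius $R$. List them as $A_1,\dots,A_J$. Each has $6s<D$ forms $\ell_{a,q}$. Write $\Z^m=\Z^D\times\Z^D\times\Z$. For each $j$ we can choose nonzero vectors $u_j,u'_j\in\Z^m$, supported in the first and second copy of $\Z^D$ respectively, such that
\begin{equation}\label{eq:kernel}
\ell_{a,q}(u_j,0)=\ell_{a,q}(u'_j,0)=0\qquad\text{for every form $\ell_{a,q}$ of $A_j$.}
\end{equation}
Let $h$ be the last unit vector of $\Z^m$. The \emph{types} are the vectors $h$, $-4Jh$, and all $\pm u_j$, $\pm u'_j$. Let $\mu$ be the largest value of $|\ell_{a,q}(v,0)|$ over all automata, all $a,q$ and all types $v$. Put
\[
W=s!\,(s\mu+1).
\]
A \emph{block of type $v$} leads from $P\in\Z^m$ to $P+v$. It consists of the $W$ links through the stations given by
\[
y=(P,0),\ (P,1),\ \dots,\ (P,W-1),\ (P+v,0),
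\]
and its final station belongs to the next block. The last link has increment $(0,1)+(v,-W)$, and the others have increment $(0,1)$. Fix $K$ larger than the maximum norm of all these increments. A block is now determined, up to translation, by its type.

\paragraph{Laps.}
Choose distinct primes $N_1,\dots,N_J>s$, and let $N$ be their product. Let $\Lambda$ be a positive integer, to be chosen later. For $i\in\Z_N$ put
\[
x_j(i)=\Lambda\rho^{\,j}\,(i\bmod N_j).
\]
Here the integer $\rho$ is so large that $i\mapsto\sum_jx_j(i)u_j$ and $i\mapsto\sum_jx_j(i)u'_j$ are both injective. This is possible because the residues determine $i$, and for large $\rho$ the last nonzero term dominates any difference of two such sums. Let $K'$ be a multiple of $\Lambda$ greater than every $x_j(i)$, and put
\[
n_j(i)=K'+x_j(i+1)-x_j(i).
\]
\emph{Lap $i$} starts at $P=\sum_jx_j(i)(u_j+u'_j)$. Writing $v^{[n]}$ for $n$ consecutive blocks of type $v$, it consists of:
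\begin{enumerate}
\item the blocks $h,\ u_j^{[n_j(i)]},\ h,\ (-u_j)^{[K']}$ for $j=1,\dots,J$;
\item the blocks $h,\ (u'_j)^{[n_j(i)]},\ h,\ (-u'_j)^{[K']}$ for $j=1,\dots,J$;
\item one block of type $-4Jh$.
\end{enumerate}
It ends where lap $i+1$ starts. The points $P$ at which blocks start are all distinct: the last coordinate identifies the stage of the lap, the copy of $\Z^D$ that is not changing identifies the lap, and within a stage $P$ moves along a line. Hence the $N$ laps form a polygon $G$.

We call the four runs of types $\pm u_j,\pm u'_j$ in a lap its \emph{$j$-runs}. The number of blocks in a $j$-run is a positive multiple of $\Lambda$, and depends on $i$ only through $i\bmod N_j$. From now on, \emph{constant} means independent of $\Lambda$ and $K'$.

\subsubsection*{Walks Far from the Corners of $H$}

Fix an automaton, and consider an $a$-walk on $G$ or on a two-way infinite chain of blocks. If it reaches another station at all, it does so within a constant number of moves. By Lemma~\ref{lem:link}, its states at successive stations follow a partial map on $s$ states. So after at most $s$ transitions between stations, it has either stopped meeting stations or entered a cycle of this map.

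Call the walk \emph{traveling} if it enters a cycle whose net advance is $\epsilon\ne0$ stations. Since $|\epsilon|\le s$, the number $W/|\epsilon|$ is an integer. A \emph{stride} consists of that many rounds of the cycle. It takes a constant number of moves and shifts head~1 by exactly one block.

The links used by one state $q$ of the cycle have indices in an arithmetic progression with difference $\epsilon$. Therefore one of two things happens. Either $q$ never uses the last link of a block, or it uses exactly one such link in each stride, and these links belong to successive blocks. Let $Q^*$ be the set of states of the second kind. By Lemma~\ref{lem:link}, the gain of a stride is
\begin{equation}\label{eq:stride}
\gamma+\sum_{q\in Q^*}\ell_{a,q}(v_q,0).
\end{equation}
Here $v_q$ is the type of the block whose last link $q$ uses in that stride, and
\[
\gamma=\frac{W}{|\epsilon|}\sum_{q\text{ on the cycle}}\bigl(g_{a,q}+\ell_{a,q}(0,1)\bigr)-W\sum_{q\in Q^*}\ell_{a,q}(0,1).
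\]
The number $\gamma$ is the same for all strides of the walk, and it is a multiple of $s\mu+1$. The sum in \eqref{eq:stride} has absolute value at most $s\mu$. Thus if $\gamma\ne0$, every stride has a nonzero gain with the sign of $\gamma$. This is the reason for putting so many links in a block.

\begin{definition}
An $a$-walk \textbf{glides} if it is traveling and $\gamma=0$.
\end{definition}

\begin{lemma}\label{lem:walks}
There is a constant integer $B_0\ge1$ such that the following hold for each automaton $A_j$.
\begin{enumerate}
\item[(a)] Whether an $a$-walk glides depends only on $a$, the state, the type of the block containing head~1, and the position in that block. It is unchanged by a move of the walk.
\item[(b)] A non-gliding walk on $G$ is periodic from time $B_0$ on. Its accumulated gain either stays in $[-B_0,B_0]$, or tends to $+\infty$ and never falls by more than $B_0$ over any time interval, or tends to $-\infty$ and never rises by more than $B_0$.
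\item[(c)] The accumulated gain of a gliding walk on $G$ stays in $[-s|G|,s|G|]$.
\item[(d)] Take a two-way infinite chain of blocks of a single type among $\pm u_j,\pm u'_j$. The accumulated gain of a gliding walk on it stays in $[-B_0,B_0]$. The triple consisting of the position within the block, the state and the accumulated gain takes at most $B_0$ values.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The listed data determine whether the walk meets a station and, if so, its state there and the index of the station modulo $W$. These determine the cycle and $Q^*$, and hence $\gamma$. Gliding depends only on the tail of the walk.

(b) A walk that is not traveling stays within a constant number of links. Its preperiod and period are then bounded by a constant, and the three cases correspond to the sign of its gain per period. A traveling walk begins its strides after a constant time. It repeats its configuration after as many strides as $G$ has blocks. If it does not glide, all its strides have nonzero gains of the same sign, and each takes a constant time.

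(c) Over as many strides as $G$ has blocks, each $q\in Q^*$ meets each block once. The types of the blocks of $G$ add up to zero, so by \eqref{eq:stride} the total gain is zero. Hence the gain over a minimal period is zero. The preperiod plus the minimal period is at most $s|G|$, the number of configurations.

(d) By \eqref{eq:kernel} and \eqref{eq:stride}, every stride has gain zero. So after a constant time the triple repeats with each stride.
\end{proof}

\subsubsection*{Building $H$}

The polygon $H$ will have $6N$ corners, indexed by $\Z_{6N}$. Its sides will repeat the same six directions $N$ times: the three positive directions of $\Z^3$ in order, then the three negative ones. Before choosing the side lengths, we describe how $H$ should appear to an automaton. A side should seem infinite during a gliding walk, and should otherwise seem to have length $2B$, where
\[
B=B_0+R+1 .
\]

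An \emph{ideal configuration} is a tuple $(p,q,k,c)$, where $p$ is the position of head~1, $q$ is the state, $k\in\Z_{6N}$ and $c\in\Z$. Head~2 is regarded as lying at signed distance $c$ from corner $k$, with the two sides at that corner extended to infinite rays. When $|c|>R$, the automaton is following an $a$-walk, and we say that the configuration glides if this walk does. We admit only configurations that glide or have $|c|\le B$.

An \emph{ideal move} is an ordinary move, followed by a correction if the result does not glide:
\[
(k,\,B+1)\ \mapsto\ (k+1,\,-B+1),\qquad (k,\,-B-1)\ \mapsto\ (k-1,\,B-1).
\]
Other values of $(k,c)$ are left alone. The correction does not change the window of head~2. By Lemma~\ref{lem:walks}(a), ideal moves preserve admissibility. They consult $G$ only through the types of the blocks occupied by head~1 before and after the move, and its positions in those blocks.

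\begin{lemma}\label{lem:hide}
There is a choice of $\Lambda$ with the following property for every $j$. Suppose that an ideal run of $A_j$ moves head~1 from the first or last block of a $j$-run into an inner block of that run. Whether head~1 returns to one of the two end blocks, to which one, its position in that block, and the values of $q,k,c$ at that time do not depend on the length of the $j$-run.
\end{lemma}

\begin{proof}
Consider ideal moves of $A_j$ on a two-way infinite chain of blocks of the type in question. Regard the block index as the position of a token. The token's state consists of the position within the block together with $q$, $k$ and $c$.

The number of token states with $|c|\le B+B_0$ is constant. A state with $|c|>B+B_0$ glides. By Lemma~\ref{lem:walks}(d), it keeps $|c|>B$ forever and leads through at most $B_0$ states. Hence there is a constant $\kappa\ge3$, valid for all $j$ and all four types, that bounds the number of states on any trajectory.

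Put $\Lambda=\kappa!$. The blocks of a $j$-run can be numbered $0,\dots,n$ with $n\equiv-1\pmod{\kappa!}$ and $n>\kappa+1$. Now apply Lemma~\ref{lem:corridor}.
\end{proof}

This choice of $\Lambda$, with any permitted $K'$, fixes $G$. Put $\Gamma=(s|G|)!$, and define a cyclic sequence of $2N$ distinct integers by
\[
w_{2t}=-\Gamma t,\qquad w_{2t+1}=1+\Gamma(t+1)\qquad(0\le t<N).
\]
Join $(w_i,w_i,w_i)$ to $(w_{i+1},w_{i+1},w_{i+1})$ by changing the three coordinates in order. The sides lie on the lines $(*,w_i,w_i)$, $(w_{i+1},*,w_i)$ and $(w_{i+1},w_{i+1},*)$. Since the $w_i$ are distinct, only consecutive sides meet.

Let $H$ be this polygon scaled by $2B$. It is $2B$-coarse and has the promised directions. Each side length is $2B$ plus a positive multiple of $\Gamma$.

\begin{lemma}\label{lem:ideal}
Call a configuration \emph{near} if head~2 is within distance $R$ of a corner. For each automaton $A_j$, the actual run on $G\times H$ and the ideal run from the same near configuration pass through the same sequence of near configurations.
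\end{lemma}

\begin{proof}
Moves from near configurations agree, so it suffices to compare one excursion away from the corners. By symmetry, suppose it starts at distance $R+1$ after a corner, on a side of direction $a$ and length $\lambda$. Let $c(\tau)$ be $R+1$ plus the gain of the $a$-walk after $\tau$ moves. The actual excursion ends when $c$ reaches $R$ or $\lambda-R$.

If the walk glides, Lemma~\ref{lem:walks}(c) gives $c\le R+1+s|G|<\lambda-R$. Both excursions then end when $c$ reaches $R$, if it ever does.

If the walk does not glide, the ideal excursion ends when $c$ reaches $R$ or $2B-R$. We need only consider the case in which it reaches $2B-R=R+2B_0+2$ first. By Lemma~\ref{lem:walks}(b), $c$ then tends to $+\infty$ and never returns to $R$. Let $\pi$ be the minimal period of the walk, and let $\delta\in[1,s|G|]$ be its gain per period. For every $n\ge2B-R$ we have $c(\tau)<n$ for $\tau\le B_0$, and
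\[
c(\tau)\le c(B_0+\pi)+B_0\le R+1+2B_0+\delta<n+\delta\qquad\text{for }\tau\le B_0+\pi.
\]
Since $c(\tau+\pi)=c(\tau)+\delta$ for $\tau\ge B_0$, the walk first reaches $n+\delta$ exactly $\pi$ moves after it first reaches $n$. At those two times, the state and the position of head~1 are the same.

Finally, $\delta$ divides $\lambda-2B$. So both excursions end at distance $R$ before the next corner, in the same state and with head~1 in the same place.
\end{proof}

\subsubsection*{The Hidden Symmetry}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Fix an automaton $A_j$. Let $\Omega\subset\Z_N$ be the subgroup of order $N_j$. Adding an element $\omega\in\Omega$ to $i$ changes only its residue modulo $N_j$. Hence laps $i$ and $i+\omega$ have the same sequence of blocks, except for the lengths of their $j$-runs.

For $(i,k)\in\Omega\times\Z_N$, let $[i,k,q]$ be the configuration with head~1 at the first station of lap $i$, head~2 at corner $6k$, and state $q$. Fix $q$, and let $Y_q$ be the set of these $N_jN$ configurations. We claim that the first-return map to $Y_q$, which may be partial, commutes with translations of $(i,k)$ by $\Omega\times\Z_N$. By Lemma~\ref{lem:ideal}, we may check this for ideal runs.

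Shifting the corner index by $6$ commutes with every ideal move. Now compare the ideal runs from $[i,k,q]$ and $[i+\omega,k,q]$. They make the same moves as long as head~1 is outside the inner blocks of $j$-runs. When they enter such blocks, Lemma~\ref{lem:hide} shows that either neither comes out, or both come out at corresponding places, with the same state and the same position of head~2. No configuration of $Y_q$ has head~1 in such an inner block. This proves the claim.

The translations act transitively on $Y_q$. So the first-return map is either nowhere defined, or is translation by one fixed element of $\Omega\times\Z_N$. Every element of this group has order dividing $N$. Hence any run, wherever it starts, meets at most $N$ configurations of $Y_q$.

Summing over the $s$ states, a run visits at most $sN$ of the $N_jN$ pairs of positions under consideration. Since $N_j>s$, it misses one.
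\end{proof}

This completes the proof of Theorem~\ref{thm:lower}. A further factor that is fixed in advance does not help the agent.

\begin{corollary}
For every maze $F$ and all $s,V\ge1$, there are mazes $G_1,G_2$, memoryless with range $1$ and of dimension $O(s|F|)$, such that no algorithm with $s$ states and sensing range $V$ explores $G_1\times G_2\times F$.
\end{corollary}

\begin{proof}
An algorithm on $G_1\times G_2$ can store a position in $F$ and stand still while it updates that position. Apply Theorem~\ref{thm:lower} with $s|F|$ states.
\end{proof}

\section{Patrolling Products of Planar Memoryless Mazes with 1 Bit}

The previous section concealed the end of a lap. In the plane the agent still may not recognize the end of a lap, but it does not need to. It can advance the next factor at some vertices and move it back at others, so that one lap has a net effect of one step.

Let $G$ be memoryless with range $V$. The map from each vertex to the next is a cyclic permutation of $G$, because every vertex is reached from every other. We call it the \emph{tour}. With range $V+1$ the agent sees the range-$V$ views of its neighbors, so it can follow the tour in either direction.

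\begin{definition}
A \textbf{pair of lap weights} on $G$ consists of functions $\alpha,\beta\colon G\to\{-1,0,1\}$ that are determined by the range-$(V+1)$ view, have disjoint supports, and each add up to $1$ or $-1$ over $G$.
\end{definition}

\begin{lemma}\label{lem:weights}
Every planar maze that is memoryless with range $V$ has a pair of lap weights.
\end{lemma}

\begin{proof}
If there are just two vertices, their views differ, and we take their indicator functions. Otherwise the tour is a simple closed plane polygon. The signed turning angles of such a polygon add up to $\pm2\pi$ \cite{hopf}.

Let $\alpha$ be $1$ where the heading changes from east to north, $-1$ where it changes from north to east, and $0$ elsewhere. Define $\beta$ in the same way for north and west. The sum of $\alpha$ is the net number of times the heading passes through northeast, which is $\pm1$. The same holds for $\beta$ and northwest.
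\end{proof}

Suppose $G_1,\dots,G_k$ are memoryless with range $V$, and that $G_j$ has lap weights $\alpha_j,\beta_j$ for each $j<k$. For $p=(p_1,\dots,p_k)$ and $j<k$, define the \emph{carry}
\[
c_j(p)=\alpha_j(p_j)\prod_{i<j}\beta_i(p_i).
\]
If $c_j(p)\ne0$, then $\beta_j(p_j)=0$ and all later carries vanish. So at most one carry is nonzero. Algorithm~\ref{alg:product} uses its bit to remember that this carry has been performed.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{the range-$(V+1)$ view at $p$, and $mem\in\{0,1\}$}
\eIf{$mem=0$ and $c_j(p)\ne0$ for some $j<k$}{
move one step along the tour of $G_{j+1}$, forward if $c_j(p)=1$ and backward otherwise\;
$mem\leftarrow1$\;
}{
move one step forward along the tour of $G_1$\;
$mem\leftarrow0$\;
}
\caption{Patrolling a product with $1$ bit, using lap weights.}
\label{alg:product}
\end{algorithm}

\begin{lemma}\label{lem:odometer}
Algorithm~\ref{alg:product} visits every vertex of $G_1\times\dots\times G_k$ within $2\prod_j|G_j|$ steps, from any initial vertex and state.
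\end{lemma}

\begin{proof}
Identify $G_j$ with $\Z_{|G_j|}$ along its tour. From $p$ with $mem=0$, the agent takes at most two steps to reach
\[
\Phi(p)=\bigl(p_1+1,\ p_2+c_1(p),\ \dots,\ p_k+c_{k-1}(p)\bigr),
\]
again with $mem=0$. From $mem=1$ it takes one step to reach $mem=0$. It therefore suffices to show that $\Phi$ is a cyclic permutation.

Since $c_j$ depends only on $p_1,\dots,p_j$, the map $\Phi$ induces a permutation $\Phi_j$ of $G_1\times\dots\times G_j$. Clearly $\Phi_1$ is cyclic. If $\Phi_j$ is cyclic, one full turn of it changes $p_{j+1}$ by
\[
\sum_{p_1,\dots,p_j}c_j(p)=\Bigl(\sum_{v\in G_j}\alpha_j(v)\Bigr)\prod_{i<j}\Bigl(\sum_{v\in G_i}\beta_i(v)\Bigr)=\pm1 .
\]
Hence $\Phi_{j+1}$ is cyclic as well.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $G_1,\dots,G_k$ be memoryless with range $V$, and suppose all but at most one are planar. Then their product can be patrolled with $1$ bit of memory and sensing range $V+1$, with every vertex visited within $2\prod_j|G_j|$ steps. No fixed sensing range makes $0$ bits sufficient for all such products, even when $k=2$ and $V=1$.
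\end{theorem}

\begin{proof}
Put the exceptional factor last, and apply Lemmas~\ref{lem:weights} and~\ref{lem:odometer}.

For the second claim we use two consequences of \cite[Theorem~3.1]{arb}. The grid $[2]\times[n]$ is memoryless with range $1$ for every $n\ge2$. A grid with two sides longer than $2V'+1$ is not memoryless with range $V'$. So take the product of two copies of $[2]\times[2V'+2]$.
\end{proof}

\section{Discussion}

We asked whether the one-bit theorem for grids extends to products of other easy mazes. It extends to any number of planar memoryless factors, at the price of one unit of sensing range. It has no analogue for factors of unrestricted dimension, with any bounded amount of memory, even when there are only two factors and both are memoryless cycles. A general product theorem must therefore assume more than the cost of patrolling each factor. Lap weights are one sufficient assumption, and Lemma~\ref{lem:odometer} holds in every dimension.

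Our lower bound needs the dimension of one factor to grow linearly with the number of states, and its mazes are extremely large. The growth in dimension is essential to the method. An agent with many more states than coordinates can track each coordinate in a separate state, and then \eqref{eq:kernel} has no nonzero solution. We do not know whether some $f(d)$ bits suffice for every product of two mazes in $\Z^d$ that are memoryless with range $1$, even for $d=3$. If such a function exists, Theorem~\ref{thm:lower} shows that $f(d)\ge\log_2d-O(1)$. The construction also uses factors of very different sizes, so it leaves open how much memory is needed for the square $G\times G$ of a memoryless maze.

\end{document}
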